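# Area contraction and global convergence of switched systems via regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study autonomous Filippov systems in any dimension whose modes contract areas but need not contract lengths. The switching manifolds are transversal or flat, solutions are right-unique, and the jumps of the vector field obey matrix measure conditions. On a compact convex forward-invariant set, we prove that all solutions satisfy $|x(t)-x(s)|\le C|x(u)-x(s)|$ for $s\le t\le u$, with one constant $C$. Hence every solution converges to a single equilibrium, even when the equilibria form a continuum. We also construct a Lipschitz strict Lyapunov function. On compact $K$-reachable forward-invariant sets with holes, we obtain a Poincaré–Bendixson theorem and a topological bound on the number of periodic orbits. The inequality is proved for a class of Lipschitz semiflows in Hilbert space. It replaces the closing lemma and the centre manifold used in the smooth convergence theorem of Smith, Li and Muldowney. For third-order relay systems of relative degree one and positive high-frequency gain, we decide exactly when a suitable constant norm exists.

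**Keywords:** contraction theory; Filippov systems; Bendixson criterion; multistability; regularization

## 1. Introduction

Contraction theory deduces the long-term behaviour of a system from a matrix measure of its Jacobian (Lohmiller and Slotine, 1998). A contracting system has at most one equilibrium, so the theory cannot describe a bistable switch or a system with an interval of rest states.

For smooth systems there is a classical remedy: require only that *areas* contract. This property, now called 2-contraction (Wu et al., 2022), extends Bendixson's criterion to $\mathbb R^n$ (Muldowney, 1990; Li and Muldowney, 1993; see also Matveev and Pogromsky, 2026). Smith (1986) and Li and Muldowney (1995, 1996) showed that it forces every bounded solution to converge to an equilibrium. Their argument uses the $C^1$ closing lemma (Pugh, 1967) to place limit sets among the equilibria, and a centre manifold to reduce a limit set to one point.

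This paper concerns piecewise smooth (PWS) systems
$$\dot x=f_i(x),\qquad x\in\mathcal S_i\subset\mathbb R^n, \tag{1}$$
with solutions in the sense of Filippov (1988). Their flows are not differentiable, and sliding makes them non-invertible. Neither of the two smooth tools applies.

Contraction of lengths has been established for piecewise affine (PWA) systems by Pavlov et al. (2007) and for hybrid systems by Burden et al. (2018). Fiore, Hogan and di Bernardo (2016) treat bimodal Filippov systems in an arbitrary norm by regularization. They require contracting modes and the jump condition $\mu((f^+-f^-)\nabla H)=0$. Liu et al. (2025) extend this to some multimodal systems. Fiore et al. also apply Bendixson's criterion to the regularization of a contracting planar relay system, and that remark is our starting point. The closest result on areas that we know is due to Pogromsky et al. (2007), whose criterion excludes periodic orbits of differential inclusions. Above dimension two, the absence of periodic orbits does not by itself give convergence. For planar Poincaré–Bendixson theory, see Buzzi et al. (2018).

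Regularization alone does not fill this gap, because a limit of convergent systems can oscillate. What is needed is a quantitative form of the smooth theorem. We prove
$$|x(t)-x(s)|\le C\,|x(u)-x(s)|\qquad\text{for all }0\le s\le t\le u. \tag{2}$$
In words, a solution that returns close to an earlier state has stayed close to it throughout. A solution with an accumulation point therefore converges. Inequalities of this kind are familiar for gradient flows of convex functions (Daniilidis et al., 2010), but no gradient structure is assumed here.

We use regularization to establish three properties of the Filippov semiflow: Lipschitz dependence, a bound on speeds, and decay of areas. We then derive (2) by comparing two estimates for the area spanned by an almost closed orbit. The same comparison gives a Lyapunov function, a Poincaré–Bendixson theorem and a bound on the number of cycles. Sliding along intersections of switching manifolds is allowed, and the sliding vector field is never computed. In the $\ell_1$, $\ell_2$ and $\ell_\infty$ norms, our requirement on the jumps is exactly that of Fiore et al. To our knowledge, (2) and the Lyapunov function are new for smooth systems as well.

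## 2. Mathematical preliminaries and background

### 2.1 Matrix measures and compound matrices

The symbol $|\cdot|$ denotes the Euclidean norm. Any norm $\|\cdot\|$ defines a matrix measure
$$\mu(X)=\lim_{h\to0^+}\frac{\|I+hX\|-1}{h},$$
which is subadditive, positively homogeneous and Lipschitz. Solutions of $\dot z=X(t)z$ satisfy $\|z(t)\|\le\|z(0)\|\exp\int_0^t\mu(X)$.

The second additive compound of $X$ acts on the space $\Lambda^2\mathbb R^n$ of bivectors by
$$X^{[2]}(v\wedge w)=Xv\wedge w+v\wedge Xw .$$
Its eigenvalues are the sums $\lambda_i(X)+\lambda_j(X)$ with $i<j$. If $v$ and $w$ solve $\dot z=X(t)z$, then $v\wedge w$ solves $\dot\zeta=X(t)^{[2]}\zeta$.

We write $\mu$ for measures on $\mathbb R^n$ and $\nu$ for measures on $\Lambda^2\mathbb R^n$. A pair is *compatible* if $\nu(X^{[2]})\le2\mu(X)$ for all $X$. This holds whenever $\|\Lambda^2S\|\le\|S\|^2$ for all $S$, as one sees by taking $S=e^{tX}$. Thus the two $\ell_p$ norms are compatible for $p=1,2,\infty$. Every norm on $\mathbb R^n$ is compatible with $\|\zeta\|=\inf\{\sum\|v_i\|\|w_i\|:\zeta=\sum v_i\wedge w_i\}$.

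### 2.2 Area contraction and filling area

We recall the smooth result for comparison. It is not used below.

**Theorem 1** (Smith, 1986; Li and Muldowney, 1995). *If $f\in C^1(\mathbb R^n,\mathbb R^n)$ and $\nu(Df(x)^{[2]})\le-\alpha<0$ for all $x$, then every bounded solution of $\dot x=f(x)$ converges to an equilibrium.*

Let $\mathcal C$ be a subset of $\mathbb R^n$ or of a real Hilbert space.

**Definition 1.** The set $\mathcal C$ is *$K$-reachable* if any $p,q\in\mathcal C$ are joined in $\mathcal C$ by a Lipschitz curve of length at most $K|p-q|$. We call such a curve a *chord*.

We use an elementary version of the metric currents of Ambrosio and Kirchheim (2000). For Lipschitz functions $g,h:\mathcal C\to\mathbb R$ and a Lipschitz curve $\gamma$ in $\mathcal C$, put
$$\int_\gamma g\,dh=\int (g\circ\gamma)\,(h\circ\gamma)'\,dr .$$
A *chain* is a finite real combination of such curves. Two chains are identified if all these integrals agree.

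A *patch* is a Lipschitz map $\sigma$ from a rectangle into $\mathcal C$. It has a boundary chain $\partial\sigma$, and $\operatorname{Area}(\sigma)=\iint|\partial_1\sigma\wedge\partial_2\sigma|$. The *filling area* of a chain $Z$ is
$$\mathcal A(Z)=\inf\Big\{\sum_i|a_i|\operatorname{Area}(\sigma_i):\ Z=\sum_ia_i\,\partial\sigma_i\Big\}\in[0,\infty],$$
where the sums are finite. It is subadditive. When it is finite,
$$\Big|\int_Zg\,dh\Big|\le\operatorname{Lip}(g)\operatorname{Lip}(h)\,\mathcal A(Z). \tag{3}$$
Indeed, Green's formula writes $\int_{\partial\sigma}g\,dh$ as the integral of $\det D(g\circ\sigma,h\circ\sigma)$. Almost everywhere, this determinant is at most $\operatorname{Lip}(g)\operatorname{Lip}(h)|\partial_1\sigma\wedge\partial_2\sigma|$ in absolute value.

**Definition 2.** The number $\beta(\mathcal C)$ is the dimension of the space spanned by the closed Lipschitz curves in $\mathcal C$, modulo chains of finite filling area.

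A convex set has $K=1$ and $\beta=0$, since a closed curve bounds a cone. For a compact polyhedron or a compact smooth manifold with boundary, $\beta$ is at most the first Betti number, since null-homologous Lipschitz cycles there have Lipschitz fillings.

### 2.3 Filippov systems

Let $U\subset\mathbb R^n$ be open, with $n\ge2$. Let $H_1,\dots,H_m\in C^2(U)$ have nonzero gradients on their zero sets $\Sigma_j$, and put $\Sigma=\bigcup_j\Sigma_j$. We assume one of the following:

- at each point, the gradients of the $H_j$ vanishing there are linearly independent;
- all $H_j$ are affine, with distinct zero sets.

In either case, each point has a $C^2$ chart in which the nearby $\Sigma_j$ are hyperplanes through the origin.

The regions $\mathcal S_i$ in (1) are the sets on which all $H_j$ have prescribed nonzero signs. We set $f=f_i$ on $\mathcal S_i$, with $f_i\in C^1(U,\mathbb R^n)$. A solution is an absolutely continuous curve with
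$$\dot x\in F(x):=\operatorname{conv}\{f_i(x):x\in\bar{\mathcal S}_i\}\quad\text{almost everywhere}.$$
As in Fiore et al. (2016), we assume *right uniqueness*: each initial state has only one forward solution. The equilibria are then the points with $0\in F(x)$, including those on $\Sigma$.

A point $y\in\Sigma$ is *regular* if it lies on exactly one $\Sigma_j$. There we write $H=H_j$ and define the *jump matrix*
$$G(y)=\big[f^+(y)-f^-(y)\big]\nabla H(y).$$
Here $\nabla H$ is a row vector, and $f^\pm$ are the modes on the sides $\pm H>0$.

### 2.4 Regularization

Let $\rho_\varepsilon(x)=\varepsilon^{-n}\rho(x/\varepsilon)$, where $\rho$ is a smooth probability density supported in the unit ball. Put $f_\varepsilon=\rho_\varepsilon*f$, and let $\phi^\varepsilon_t$ be its local flow. We use convolution in place of a transition function because it evaluates the jump only on $\Sigma$.

**Lemma 1.** *(a) On compact subsets of $U$ and for small $\varepsilon$,*
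$$Df_\varepsilon(x)=\sum_i\int_{\mathcal S_i}\rho_\varepsilon(x-y)Df_i(y)\,dy+\int_\Sigma\rho_\varepsilon(x-y)\frac{G(y)}{|\nabla H(y)|}\,dS(y). \tag{4}$$

*(b) Suppose the solution of (1) from $p$ exists on $[0,T]$. If $p_k\to p$ and $\varepsilon_k\to0$, then $\phi^{\varepsilon_k}_t(p_k)$ converges to it uniformly on $[0,T]$.*

**Proof.** For (a), apply the divergence theorem in each region. The non-regular points have zero surface measure.

For (b), note that $f_\varepsilon(x)$ lies in the closed convex hull of the values of $f$ within distance $\varepsilon$ of $x$. The regularized solutions are therefore equi-Lipschitz while they stay in a compact neighbourhood of the given solution. Each uniform limit of them solves (1) (Filippov, 1988, §§7–8). Right uniqueness identifies the limit, so for large $k$ they do not leave that neighbourhood before time $T$. ∎

## 3. Area-contracting Filippov systems

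Theorems 2 and 3 below concern abstract semiflows. Theorem 4 gives matrix measure conditions under which they apply to (1).

**Definition 3.** Let $\phi_t$, $t\ge0$, be a continuous semiflow on $\mathcal C$ whose orbits are locally Lipschitz for $t>0$. It is *admissible*, with constants $M\ge1$ and $\alpha>0$, if the following hold.

- **(F1)** $|\phi_tp-\phi_tq|\le M|p-q|$ for $0\le t\le1$.
- **(F2)** Every orbit satisfies $t|\dot x(t)|\le M\operatorname{diam}x[0,t]$ at each $t\in(0,1]$ where $\dot x(t)$ exists.
- **(F3)** $\operatorname{Area}(\phi_t\circ\sigma)\le Me^{-\alpha t}\operatorname{Area}(\sigma)$ for every patch $\sigma$ and all $t\ge0$.

Here $x[s,u]$ denotes the arc of the orbit between times $s$ and $u$.

**Theorem 2.** *Let $\mathcal C$ be a $K$-reachable subset of a Hilbert space with $\beta(\mathcal C)=0$, and let $\phi$ be an admissible semiflow on it. Then every orbit satisfies (2), with $C$ depending only on $M$, $\alpha$ and $K$. Every orbit that has an accumulation point in $\mathcal C$ as $t\to\infty$ converges to an equilibrium.*

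The proof uses four lemmas. Until its end, all constants depend only on $M,\alpha,K$, and the value of $C$ may change from line to line. Fix $T$ with $Me^{-\alpha T}=1/2$. Since $\phi_T$ is Lipschitz, it maps fillings of a chain to fillings of its image. Hence
$$\mathcal A(\phi_TZ)\le\tfrac12\mathcal A(Z). \tag{5}$$

We first treat short arcs.

**Lemma 2.** *There are $\tau\in(0,\frac12]$ and $C_1\ge1$ such that every orbit satisfies $\operatorname{diam}x[s,u]\le C_1|x(u)-x(s)|$ whenever $0\le u-s\le2\tau$.*

**Proof.** Let $k=\lceil2M\rceil$ and $2\tau=1/(k+1)$. We may take $s=0<u$. Put $w=|x(u)-x(0)|$ and $d=\operatorname{diam}x[0,u]$.

By (F1), $|x(t+u)-x(t)|\le Mw$ for $t\le1$. So $\operatorname{diam}x[0,(k+1)u]\le d+2kMw$. By (F2), the arc $x[ku,(k+1)u]$ has length at most
$$\frac Mk\,(d+2kMw)\le\frac d2+2M^2w .$$
Corresponding points of this arc and of $x[0,u]$ are within $kMw$ of each other. Thus $d\le d/2+2M^2w+2kMw$, and we may take $C_1=4M(M+k)$. ∎

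Define the *displacement* $\delta(p)=|\phi_\tau p-p|$. It is $(M+1)$-Lipschitz, and by Lemma 2 it vanishes exactly at equilibria. By (F1), $\delta(\phi_tp)\le M^{t+1}\delta(p)$. Applying (F2) and Lemma 2 on $[t-\tau,t]$ gives
$$\Big|\frac d{dt}\phi_tp\Big|\le C\,\delta(p)\qquad\text{for almost all }t\in[\tau,\tau+T]. \tag{6}$$

The next lemma takes the place of a flow box. For $\delta(p)>0$ put
$$r_p=\frac{\delta(p)}{2M+2},\qquad g_p(y)=\max\{0,\,r_p-|y-p|\},\qquad h_p(y)=\min_{0\le t\le\tau}|\phi_ty-p| .$$
The function $g_p$ is $1$-Lipschitz and $h_p$ is $M$-Lipschitz.

**Lemma 3.** *Along every orbit, $g_p\,\frac d{dt}h_p\ge0$ almost everywhere. The orbit $x$ starting at $p$ satisfies $h_p(x(t))\ge|x(t)-p|/C_1$ for $t\le\tau$. If this orbit is Lipschitz on $[0,\tau]$, then*
$$\int_{x[0,\tau]}g_p\,dh_p\ge\frac{r_p^2}{4C_1}.$$

**Proof.** If $|y-p|<r_p$, then $|\phi_\tau y-p|\ge\delta(p)-Mr_p>r_p>h_p(y)$. By continuity, $|\phi_ty-p|>h_p(y)$ also for $t$ slightly larger than $\tau$. Therefore $h_p(\phi_sy)\ge h_p(y)$ for small $s\ge0$. This proves the first claim.

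For $t\le\tau$ and $t\le t'\le t+\tau$, Lemma 2 gives $|x(t)-p|\le C_1|x(t')-p|$. This is the second claim.

Finally, follow $x$ until the first time at which $|x-p|=r_p/2$, which occurs before $\tau$. On this arc $g_p\ge r_p/2$, while $h_p$ rises from $0$ to at least $r_p/(2C_1)$. The rest of the arc contributes a nonnegative amount. ∎

A *route* is a Lipschitz curve made of finitely many forward orbit arcs and finitely many other curves, called *links*. We write $\ell(Z)$ for the total length of the links of $Z$. The next lemma is the spanning-surface argument of Smith (1986) and Li and Muldowney (1993), with an error term.

**Lemma 4.** *Let $Z$ be a closed route with $\mathcal A(Z)<\infty$. Suppose the orbits starting on its links have speed at most $v$ during $[0,T]$. Then $\mathcal A(Z)\le Cv\,\ell(Z)$.*

**Proof.** The patch $(t,r)\mapsto\phi_t(Z(r))$, $0\le t\le T$, has boundary $\pm(\phi_TZ-Z)$. Over an orbit arc it has the form $x(t+r)$, so that part has zero area. Over the links its area is at most $TvM^{T+1}\ell(Z)$. By (5),
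$$\mathcal A(Z)\le\tfrac12\mathcal A(Z)+TvM^{T+1}\ell(Z). \qquad ∎$$

We now show that a near return is possible only where the motion is slow, and that it encloses a quadratically small area.

**Lemma 5.** *Assume $\beta(\mathcal C)=0$. Let $x$ be an orbit, $u\ge s+\tau$ and $w=|x(u)-x(s)|$. Let $\gamma$ be a chord from $x(u)$ to $x(s)$. Let $Z$ be the closed route consisting of $x[s+\tau,u+\tau]$ and the link $\phi_\tau\circ\gamma$. Then, for a constant $C_2$,*
$$\delta(x(s))\le C_2w,\qquad\mathcal A(Z)\le C_2w^2,$$
*and both $x[s,s+\tau]$ and the link lie within distance $C_2w$ of $x(s)$.*

**Proof.** Put $p=x(u)$. On $\gamma$ we have $\delta\le\delta(p)+Cw$, and the link has length at most $MKw$. By (6) and Lemma 4,
$$\mathcal A(Z)\le Cw\,(\delta(p)+w). \tag{7}$$

Suppose $\delta(p)>0$. The route contains $x[u,u+\tau]$, and the rest of its orbit arc contributes a nonnegative amount to $\int_Zg_p\,dh_p$. The link contributes at least $-r_pM^2Kw$. Lemma 3 and (3) give
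$$\frac{r_p^2}{4C_1}-r_pM^2Kw\le M\mathcal A(Z).$$
Together with (7), this yields $\delta(p)^2\le Cw(\delta(p)+w)$. Hence $\delta(p)\le Cw$, which also holds when $\delta(p)=0$.

Now (7) gives the bound on the area. The Lipschitz property of $\delta$ gives $\delta(x(s))\le Cw$. The last claim follows from Lemma 2 and the length of the link, which ends at $x(s+\tau)$. ∎

**Proof of Theorem 2.** Fix an orbit $x$ and a time $t$, and put $o=x(t)$. If $o$ is an equilibrium, then $x(u)=o$ for $u\ge t$, and (2) is immediate. Assume it is not. For $r>0$ define
$$W(r)=\inf\big\{|x(u)-x(s)|:\ 0\le s\le t\le u,\ |x(s)-o|\ge r\big\},$$
with $\inf\emptyset=\infty$. Let $\kappa=\min\{1/C_1,\,1/(8C_2)\}$. It suffices to prove $W(r)\ge\kappa r$ for all $r>0$, since this is (2) with $C=1/\kappa$.

We claim that a failure of this bound passes to half the scale:
$$W(2r)<2\kappa r\quad\Longrightarrow\quad W(r)<\kappa r. \tag{8}$$

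Choose $s\le t\le u$ with $|x(s)-o|\ge2r$ and $w=|x(u)-x(s)|<2\kappa r$. Lemma 2 forces $u-s>2\tau$, so Lemma 5 applies. Since $C_2w<r/4$, the arc $x[s,s+\tau]$ and the link stay at distance greater than $3r/2$ from $o$. In particular $s+\tau<t$. Thus $Z$ consists of an incoming arc $x[s+\tau,t]$, an outgoing arc $x[t,u+\tau]$, and the link.

Let $P=\{x(t'):t'\le t,\ |x(t')-o|\ge r\}$. Note that $W(r)\le W(2r)<\infty$, and consider the $1$-Lipschitz functions
$$g(y)=\min\{W(r),\operatorname{dist}(y,P)\},\qquad h(y)=\min\big\{\tfrac32r,\ \max\{r,|y-o|\}\big\}.$$
We compute $\int_Zg\,dh$ on the three pieces.

- On the link, $h$ is constant, so the contribution is zero.
- On the incoming arc, $g=0$ where $|x-o|\ge r$, and $h$ is locally constant elsewhere. The contribution is zero.
- On the outgoing arc, $g\equiv W(r)$ by the definition of $W$, and $h$ goes from $r$ to $3r/2$.

By (3) and Lemma 5,
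$$\tfrac12\,r\,W(r)=\int_Zg\,dh\le C_2w^2<4C_2\kappa^2r^2\le\tfrac12\kappa r^2 .$$
This proves (8).

Suppose now that $W(r_0)<\kappa r_0$ for some $r_0$. By (8), the same holds at every scale $2^{-j}r_0$. At each scale, the argument above and Lemma 5 give $s_j\in[0,t]$ with $\delta(x(s_j))\le C_2\kappa2^{-j}r_0$. By continuity, $\delta$ vanishes somewhere on $x[0,t]$. The orbit is constant from then on, so $o$ is an equilibrium. This contradiction proves (2).

Finally, suppose $x(t_k)\to e\in\mathcal C$ with $t_k\to\infty$. Letting $u$ run through this sequence in (2) gives $|x(t)-x(t_k)|\le C|e-x(t_k)|$ for all $t\ge t_k$. Hence $x(t)\to e$, and $e$ is an equilibrium by continuity. ∎

**Theorem 3.** *Let $\mathcal C$ be compact and $K$-reachable. Let $\phi$ be an admissible semiflow on $\mathcal C$ whose orbits have uniformly bounded speed.*

*(a) If $\beta(\mathcal C)=0$, there is a Lipschitz function $V:\mathcal C\to\mathbb R$ with $V(\phi_tp)<V(p)$ whenever $t>0$ and $p$ is not an equilibrium. In particular, there are no homoclinic orbits or heteroclinic cycles.*

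*(b) There are at most $\beta(\mathcal C)$ nonconstant periodic orbits.*

*(c) If the $\omega$-limit set of an orbit $x$ contains no equilibrium, there is a periodic solution $y$ such that $|x(t)-y(t)|$ decays exponentially.*

The construction in (a) is a Mañé potential, as in Fathi and Pageault (2015). For smooth planar fields, (b) is Dulac's bound. Part (c) is a nonsmooth counterpart of the criteria of Borg (1960) and Hartman and Olech (1962); see Tang and Manchester (2014) for a related hybrid criterion.

**Proof.** *(a)* Take a sequence $p_k$, $k\ge1$, dense among the non-equilibria. (If there are none, take $V=0$.) For a Lipschitz curve $Y$ set
$$I(Y)=\sum_k2^{-k}\int_Yg_{p_k}\,dh_{p_k}.$$
By Lemma 3, every term is nonnegative on orbit arcs.

The sum is positive on every arc of positive duration that starts at a non-equilibrium $p$. Indeed, on a short initial piece $g_p\ge r_p/2$, and $h_p$ has a positive increment by Lemma 3. A positive lower bound and a positive increment persist when $p$ is replaced by a nearby $p_k$, because $g_p$ and $h_p$ depend continuously on $p$ in the uniform norm.

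By (3), Lemma 4 and the boundedness of the $g_p$, there is $\Lambda$ such that
$$I(Z)\le\Lambda\,\ell(Z)\ \text{ for closed routes},\qquad|I(Y)|\le\Lambda\operatorname{length}(Y)\ \text{ for all curves}.$$
Fix $o\in\mathcal C$ and define
$$V(p)=\sup\{I(Y)-\Lambda\,\ell(Y):\ Y\text{ a route from }p\text{ to }o\}.$$
Closing $Y$ with a chord shows that $V$ is finite. Placing a chord before $Y$ gives $V(p)\ge V(q)-2\Lambda K|p-q|$, so $V$ is Lipschitz. Placing the orbit arc from $p$ before $Y$ gives $V(p)\ge I(x[0,t])+V(\phi_tp)$. This proves (a).

*(b)* Let $\Gamma_1,\dots,\Gamma_k$ be distinct nonconstant periodic orbits, with $k>\beta(\mathcal C)$. Some nontrivial combination $Z=\sum a_i\Gamma_i$ has finite filling area. Since $\phi_TZ=Z$, (5) gives $\mathcal A(Z)=0$.

The orbits are disjoint compact sets. Choose $p\in\Gamma_i$ and a Lipschitz function $\chi$ equal to $1$ on $\Gamma_i$ and to $0$ on the others. By (3),
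$$0=\int_Z\chi g_p\,dh_p=a_i\int_{\Gamma_i}g_p\,dh_p .$$
The last integral is positive by Lemma 3. So every $a_i$ vanishes, a contradiction.

*(c)* Constants may now depend on the orbit. By compactness, $\delta(x(t))\ge\delta_0>0$ for all $t$. For $0<\theta\le\tau$, cover $x[t,t+\tau]$ by at most $2\tau/\theta$ arcs of duration $\theta$. Lemma 2 and (F1) give
$$|x(t+\theta)-x(t)|\ge\frac{\delta_0\,\theta}{2\tau C_1M}. \tag{9}$$

Let $w=|x(u)-x(s)|$, let $\gamma$ be a chord between these two points, and let $S\ge1$. By (F3) and the speed bound, the patch $\phi_t(\gamma(r))$, $S\le t\le S+\tau$, has area at most $C_3e^{-\alpha S}w$, with $C_3$ independent of $S$. Fix $S$ so that $3C_3e^{-\alpha S}/\delta_0\le1/2$.

Two sides of this patch are the arcs $X=x[s+S,s+S+\tau]$ and $X'=x[u+S,u+S+\tau]$. For small $w$, the other two sides are shorter than $\delta_0/3$. Put $d=\operatorname{dist}(X,X')$ and $g=\min\{d,\operatorname{dist}(\cdot,X)\}$. Let $h$ be the distance from $x(s+S)$, truncated to $[\delta_0/3,2\delta_0/3]$.

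Then $h$ is constant on each short side, $g=0$ on $X$, and $g=d$ on $X'$. Along $X'$, the function $h$ changes by $\delta_0/3$. So (3) gives $d\,\delta_0/3\le C_3e^{-\alpha S}w$, and hence $d\le w/2$.

Thus there are $\theta,\theta'\in[0,\tau]$ such that $s'=s+S+\theta$ and $u'=u+S+\theta'$ satisfy
$$|x(u')-x(s')|\le w/2 .$$
By (F1), $|x(s+S+\theta')-x(s+S+\theta)|\le Cw$. Then (9) gives $|\theta'-\theta|\le Cw$.

By compactness, we can start with $u_0-s_0\ge1$ and $w$ as small as we wish. Iterating gives pairs $(s_k,u_k)$ such that $|x(u_k)-x(s_k)|\le2^{-k}w$ and $S\le s_{k+1}-s_k\le S+\tau$. Moreover, $u_k-s_k=T_*+O(2^{-k})$ for some $T_*\ge1/2$. The speed bound and (F1) now give
$$|x(t+T_*)-x(t)|\le Ce^{-\lambda t}$$
for some $\lambda>0$. Therefore $y(t)=\lim_{j\to\infty}x(t+jT_*)$ exists, is a $T_*$-periodic solution, and satisfies $|x(t)-y(t)|\le Ce^{-\lambda t}$. ∎

We now return to (1). As in Li and Muldowney (1996), the norms may carry state-dependent weights. Let $Q$ and $R$ be $C^1$ functions on $U$ with values in the invertible matrices on $\Lambda^2\mathbb R^n$ and $\mathbb R^n$, respectively. Write $Q_v$ for the derivative of $Q$ in the direction $v$.

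**Theorem 4.** *Consider a right-unique system (1) as in Section 2.3, and a compact, forward-invariant, $K$-reachable set $\mathcal C\subset U$. Suppose there are measures $\nu,\mu$, weights $Q,R$ and constants $\alpha,\eta>0$ such that*
$$\nu\big(Q_{f_i}Q^{-1}+Q\,Df_i^{[2]}\,Q^{-1}\big)\le-\alpha\quad\text{on each }\mathcal S_i, \tag{10}$$
*and, at every regular $y\in\Sigma$,*
$$\nu\big(Q(x)\,G(y)^{[2]}\,Q(x)^{-1}\big)\le0\quad\text{for }x\in U,\ |x-y|<\eta, \tag{11}$$
$$\mu\big(R(y)\,G(y)\,R(y)^{-1}\big)\le0. \tag{12}$$
*Then the Filippov semiflow on $\mathcal C$ is admissible and has bounded speed, so Theorem 3 applies. If $\beta(\mathcal C)=0$, in particular if $\mathcal C$ is convex, every solution in $\mathcal C$ satisfies (2) and converges to an equilibrium.*

**Proof.** Bounded speed follows from compactness. Fix a compact neighbourhood $N\subset U$ of $\mathcal C$. By Lemma 1(b), for each $S$ there is an open set $N_S\supset\mathcal C$ whose regularized solutions stay in $N$ during $[0,S]$, for all small $\varepsilon$. Moreover $\phi^\varepsilon_t\to\phi_t$ uniformly on $[0,S]\times\mathcal C$.

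*Proof of (F1).* If $|x-y|\le\varepsilon$, then (12) gives $\mu(R(x)G(y)R(x)^{-1})\le C\varepsilon$. Also $\int_\Sigma\rho_\varepsilon(x-y)\,dS(y)\le C/\varepsilon$. By (4) and subadditivity,
$$\mu\big(R_{f_\varepsilon}R^{-1}+R\,Df_\varepsilon\,R^{-1}\big)\le L\quad\text{on }N,$$
with $L$ independent of $\varepsilon$. The variational equation gives
$$|D\phi^\varepsilon_t|\le Ce^{Lt}\quad\text{on }N_S,\quad 0\le t\le S. \tag{13}$$
Integrating along a chord and letting $\varepsilon\to0$ proves (F1).

*Proof of (F3).* Let $\sigma$ be a patch, and put $\zeta=\partial_1(\phi_t^\varepsilon\circ\sigma)\wedge\partial_2(\phi_t^\varepsilon\circ\sigma)$. The bivector $Q\zeta$ solves a linear equation with matrix
$$B_\varepsilon=Q_{f_\varepsilon}Q^{-1}+Q\,Df_\varepsilon^{[2]}\,Q^{-1}.$$
Insert (4). The surface term has nonpositive measure by (11). The remaining terms are an average of the matrices in (10), up to an error that tends to zero uniformly on $N$. Hence $\nu(B_\varepsilon)\le-\alpha+o(1)$, and
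$$\operatorname{Area}(\phi^\varepsilon_t\circ\sigma)\le Ce^{(-\alpha+o(1))t}\operatorname{Area}(\sigma),$$
with $C$ independent of $t$.

For fixed $t$, the patches $\phi^\varepsilon_t\circ\sigma$ are equi-Lipschitz and converge uniformly to $\phi_t\circ\sigma$. Their $2\times2$ minors therefore converge weak-$*$ in $L^\infty$ (Dacorogna, 2008, Chapter 8). So the area is lower semicontinuous along this limit, and (F3) follows.

*Proof of (F2).* We adapt the scaling argument of Bénilan and Crandall (1981). First note that a $C^1$ curve $y$ in $N_1$ satisfies
$$|y(t)-\phi^\varepsilon_t(y(0))|\le C\int_0^t|\dot y-f_\varepsilon(y)|\,ds,\qquad t\le1. \tag{14}$$
This follows by differentiating $s\mapsto\phi^\varepsilon_{t-s}(y(s))$ and using (13).

Cover $\mathcal C$ by finitely many charts as in Section 2.3. Choose them bi-Lipschitz, with Lipschitz transformed modes. There is $t_1\in(0,1]$ such that every orbit arc of duration $t_1$ lies in one chart. It suffices to prove (F2) for $t\le t_1$, because for larger $t$ we can apply the result on $[t-t_1,t]$.

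Let $\xi[0,t]$ be such an arc in its chart, let $d$ be its diameter, and let $\tilde f$ be the transformed field. We may assume $d>0$. Let $\mathcal J$ be the set of switching hyperplanes that the arc meets. The point $\xi(0)$ is within $d$ of each of them. They all pass through the origin, and there are finitely many possible sets $\mathcal J$. By linear algebra, their intersection contains a point $z$ with $|\xi(0)-z|\le Cd$. If $\mathcal J$ is empty, take $z=\xi(0)$.

For $\lambda>1$, the curve
$$\xi_\lambda(s)=z+\lambda\big(\xi(s/\lambda)-z\big),\qquad0\le s\le t,$$
is the unique forward solution, from $\xi_\lambda(0)$, of the field $\tilde f^\lambda(\xi)=\tilde f(z+(\xi-z)/\lambda)$.

Fix a neighbourhood of the arc that lies within distance $d$ of it, and whose closure lies in the chart and misses the hyperplanes outside $\mathcal J$. For $\lambda$ close to $1$, the dilation about $z$ changes no sign of any $H_j$ at points of this neighbourhood. So $\tilde f^\lambda$ and $\tilde f$ use the same mode there, and
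$$|\tilde f^\lambda-\tilde f|\le C(\lambda-1)d\quad\text{almost everywhere on it}.$$

Return to the original coordinates, where $\tilde f^\lambda$ becomes a field $f^\lambda$ obeying the same bound relative to $f$. Regularize $f^\lambda$ by convolution. By the argument of Lemma 1(b), the regularized solutions converge to the image of $\xi_\lambda$. For $\lambda$ close to $1$ and then $\varepsilon$ small, they lie in $N_1$ and satisfy $|\dot y-f_\varepsilon(y)|\le C(\lambda-1)d$. Also $|\xi_\lambda(0)-\xi(0)|\le C(\lambda-1)d$. Using (13) and (14), and letting $\varepsilon\to0$, we obtain
$$|\xi_\lambda(t)-\xi(t)|\le C(\lambda-1)d .$$
Divide by $\lambda-1$ and let $\lambda\downarrow1$. Wherever $\dot\xi(t)$ exists, this gives $|\xi(t)-z-t\dot\xi(t)|\le Cd$. Hence $t|\dot\xi(t)|\le Cd$, which is (F2). ∎

**Remark 1.** Take $Q$ and $R$ to be identity matrices and let $(\mu,\nu)$ be compatible. Then (11) follows from (12), and the hypotheses become
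$$\nu(Df_i^{[2]})\le-\alpha,\qquad\mu(G)\le0 .$$
The second is the jump condition of Fiore et al. (2016). The first is implied by their condition that $\mu(Df_i)$ be uniformly negative, and it allows one expanding direction.

**Remark 2.** Suppose there is one switching manifold, and write $\Delta f=f^+-f^-$. If $\nabla H\,\Delta f<0$ on $\Sigma$, then right uniqueness holds (Filippov, 1988, §10) and (12) is automatic. To see this, define near $\Sigma$
$$\Pi=I-\frac{\Delta f\,\nabla H}{\nabla H\,\Delta f},\qquad P=\Pi^T\Pi+\nabla H^T\nabla H>0,$$
and extend $P$ to $U$ by a partition of unity. Then $P\Delta f$ is a negative multiple of $\nabla H^T$. With $R=P^{1/2}$, the matrix $RGR^{-1}$ is symmetric and negative semidefinite.

For $n\ge3$, (11) itself forces $\nabla H\,\Delta f<0$ wherever $\Delta f\ne0$. Otherwise $G^{[2]}$ would have a positive eigenvalue or be nonzero and nilpotent, and $e^{tG^{[2]}}$ would be unbounded.

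**Remark 3.** Theorem 4 also holds for any locally Lipschitz field satisfying (10) almost everywhere. There is no surface term in (4). Property (F2) follows from $t|f(x(t))|\le|x(t)-x(0)|+t\operatorname{Lip}(f)\operatorname{diam}x[0,t]$.

**Remark 4.** If $\beta(\mathcal C)=0$ in Theorem 4 and $\mathcal C$ contains only one equilibrium $e$, then letting $u\to\infty$ in (2) gives $|x(t)-e|\le(C+1)|x(0)-e|$. So $e$ is globally asymptotically stable relative to $\mathcal C$. No local analysis is needed, even if $e$ lies on several switching manifolds.

**Remark 5.** Area contraction alone does not give (2). The planar flows $\dot z=(\mathrm i\Omega-1)z$ satisfy (F1) and (F3) uniformly in $\Omega$, but their best constants in (2) are unbounded. So (F2) is needed.

Likewise, $\ddot y=-\dot y-\operatorname{sgn}y$ is right-unique and satisfies (10) and (11). The solution from $(y,\dot y)=(0,v)$ completes a turn in time $O(v)$ and loses $O(v^3)$ of the energy $|y|+\dot y^2/2$. It returns within $O(v^2)$ of its start after an excursion of size at least $v$. So (12) cannot be omitted.

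**Example 1.** Consider in $\mathbb R^n$
$$\dot x=-x+\tfrac32\tanh(x_1)\,e_1+W\tanh(x)+b_0-B\operatorname{sgn}(x),$$
where the functions act componentwise and $b_0$ is constant. Assume $\|W\|_1<1/4$ and $B_{jj}\ge\sum_{i\ne j}|B_{ij}|$ for all $j$. In the $\ell_1$ norms,
$$\nu(Df_i^{[2]})\le-2+\tfrac32+2\|W\|_1<0,\qquad\mu(-2Be_je_j^T)=0 .$$

To check right uniqueness, let $z$ be the difference of two solutions and $v$ the difference of their relay outputs, so that $z_jv_j\ge0$. Put $\varsigma_j=\operatorname{sgn}z_j$ if $z_j\neq0$, and $\varsigma_j=\operatorname{sgn}v_j$ otherwise. Almost everywhere, $\frac d{dt}\|z\|_1=\varsigma^T\dot z$ and $\varsigma^TBv\ge0$. Gronwall's inequality then applies.

Large balls are forward invariant, so every solution converges to an equilibrium. No symmetry or sign pattern is required of $W$. For $W=0$, $b_0=0$ and $B=I/10$ there are five equilibria, so lengths cannot contract in any norm.

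## 4. Application to PWA systems

For PWA systems with a common linear part, compactness can be dropped. Consider
$$\dot x=Ax+b_0-\sum_{j=1}^mb_j\operatorname{sgn}(c_j^Tx), \tag{15}$$
where the $c_j$ are nonzero and pairwise non-parallel.

**Proposition 1.** *Suppose (15) is right-unique and, for some measures $\nu$ and $\mu$,*
$$\nu(A^{[2]})<0,\qquad\nu\big(-(b_jc_j^T)^{[2]}\big)\le0,\qquad\mu(-b_jc_j^T)\le0\qquad(j=1,\dots,m).$$
*Then (2) holds for all solutions, with one constant. Every solution either converges to an equilibrium or tends to infinity. If $A$ is Hurwitz, all solutions converge.*

**Proof.** By (4), $\mu(Df_\varepsilon)\le\mu(A)$ and $\nu(Df_\varepsilon^{[2]})\le\nu(A^{[2]})$ on all of $\mathbb R^n$. The identity is a global chart, and every mode has Lipschitz constant $|A|$. The proof of Theorem 4 therefore gives (F1)–(F3) on $\mathcal C=\mathbb R^n$, and Theorem 2 applies. If $A$ is Hurwitz, every solution is bounded. ∎

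### 4.1 Relay feedback systems

For a single relay,
$$\dot x=Ax-b\operatorname{sgn}(c^Tx),\qquad c^Tb>0, \tag{16}$$
Remark 2 supplies right uniqueness and a constant Euclidean measure $\mu$. In dimension three, the search over all norms for $\nu$ can be carried out exactly. Define
$$\psi(t)=e^{t\operatorname{tr}A}\,\frac{c^Te^{-tA}b}{c^Tb},$$
a weighted impulse response in reversed time.

**Proposition 2.** *For (16) with $n=3$, the following are equivalent.*

*(i) Some norm satisfies $\nu(A^{[2]})<0$ and $\nu(-(bc^T)^{[2]})\le0$.*

*(ii) $\operatorname{Re}(\lambda_i(A)+\lambda_j(A))<0$ for $i\ne j$, $\psi'(0)<0$, and $|\psi(t)|<1$ for all $t>0$.*

*When they hold, every bounded solution converges to an equilibrium.*

**Proof.** Scale $c$ so that $c^Tb=1$. The cross product identifies $\Lambda^2\mathbb R^3$ with $\mathbb R^3$, and $X^{[2]}$ with $(\operatorname{tr}X)I-X^T$. Put $B=A^{[2]}$ and $E=cb^T$. Then $E$ is a rank-one projection, and
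$$-(bc^T)^{[2]}=E-I,\qquad b^Te^{tB}c=\psi(t),\qquad Ee^{tB}c=\psi(t)\,c .$$
We have $\nu(E-I)\le0$ if and only if $\|E\|\le1$. One direction follows from $\nu(E)\le\|E\|$, and the other from $e^{t(E-I)}\to E$.

If (i) holds, then $B$ is Hurwitz and $|\psi(t)|\le e^{\nu(B)t}$. This gives (ii).

If (ii) holds, then for small $\alpha>0$ the matrix $B+\alpha I$ is Hurwitz and $|\psi(t)|\le e^{-\alpha t}$. Following the construction of Rota and Strang (1960), put $m_0=\sup_{t\ge0}e^{\alpha t}|e^{tB}c|$ and
$$\|\zeta\|=\sup_{t\ge0}\,e^{\alpha t}\max\big\{|e^{tB}\zeta|,\ m_0|b^Te^{tB}\zeta|\big\}.$$
This norm satisfies $\|e^{tB}\zeta\|\le e^{-\alpha t}\|\zeta\|$ and $\|c\|=m_0$. Hence $\|E\zeta\|=m_0|b^T\zeta|\le\|\zeta\|$, which gives (i). Convergence follows from Proposition 1. ∎

Euclidean norms are more restrictive. If the norm in (i) comes from an inner product, then $E$ is the orthogonal projection onto the line through $c$. With $y=B^{-1}c$, this forces
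$$\int_0^\infty\psi\,dt=-\frac{\langle By,y\rangle}{\langle c,c\rangle}>0. \tag{17}$$

**Example 2.** Take (16) with $0\le k\le5/2$ and
$$A=\begin{bmatrix}-1&-2&0\\2&-1&0\\0&0&-1\end{bmatrix},\qquad b=\begin{bmatrix}1\\0\\1\end{bmatrix},\qquad c=\begin{bmatrix}1+k\\0\\-k\end{bmatrix}.$$
Here $\psi(t)=e^{-2t}\big(1-2(1+k)\sin^2t\big)$, so $\psi'(0)=-2$. For $t>0$ we have $2(1+k)\sin^2t\le7t^2<e^{2t}$, so $|\psi(t)|<1$. Since $A$ is Hurwitz, every solution converges.

The equilibria are the points $\varsigma A^{-1}b$ at which $\varsigma\in[-1,1]$ is a possible relay output. Since $c^TA^{-1}b=(4k-1)/5$, there are three cases.

- For $k<1/4$, the origin is the only equilibrium, and it is globally asymptotically stable.
- For $k=1/4$, the equilibria fill a segment of the switching plane, and each solution converges to one point of it.
- For $k>1/4$, there are three equilibria.

Finally, $\int_0^\infty\psi\,dt=(1-k)/4$. By (17), no constant Euclidean norm satisfies (i) when $1\le k\le5/2$.

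## 5. Conclusions

We have shown that, under matrix measure conditions on the jumps, contraction of areas controls the long-term behaviour of right-unique autonomous Filippov systems with transversal or flat switching manifolds. On compact convex forward-invariant sets, every solution converges and there is a Lipschitz strict Lyapunov function. On compact $K$-reachable ones, limit sets without equilibria are periodic orbits, and the topology of the set bounds their number.

The convergence theorem rests on inequality (2), whose proof needs neither differentiability nor invertibility of the flow. Because Theorem 2 holds in Hilbert space, it can also be applied to infinite-dimensional systems for which (F1)–(F3) are verified. Systems with escaping regions or time-varying inputs are not covered.
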